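\documentclass[10pt,twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rfair}{^{\mathrm{mm}}}
\newcommand{\Rmin}{^{\mathrm{min}}}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{Best-effort networks: ergodicity via the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Fayolle, de La Fortelle,
Lasgouttes, Massouli\'e and Roberts: a finite best-effort network with
Poisson arrivals and exponential document sizes, under the min or the
max-min policy, is ergodic if every link load is below~$1$ and
transient if some load exceeds~$1$. The proof uses no Lyapunov function
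and no fluid limit. Each transfer is given an explicit deadline. The
deadlines form a Poisson process, and the law of large numbers shows
that the links have enough capacity to meet them. A second choice of
deadlines shows that, with Poisson arrivals and loads below~$1$, busy
periods have finite mean whenever the sizes have a finite moment of
some order $p>1$.
\end{abstract}

\noindent\textbf{Keywords:} best-effort service, max-min fairness, min
policy, ergodicity, Poisson process.

\section{Introduction}

Suppose that documents are sent along fixed routes of a network, and
that the transfers in progress share the bandwidth of the links. In
this model, due to Massouli\'e and Roberts~\cite{MR}, a transfer needs
all the links of its route at once. A link may therefore waste capacity
while its transfers are held back elsewhere, and it is not obvious that
the network is stable when each link, taken alone, can carry its load.

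For max-min fair sharing, with Poisson arrivals and exponential sizes,
de Veciana et al.~\cite{VLK} proved stability by means of a Lyapunov
function. Fayolle et al.~\cite{FLLMR} found a simpler Lyapunov argument,
which also covers the slower ``min'' policy. Bonald and
Massouli\'e~\cite{BM} and Ye~\cite{Ye} treated utility-based allocations
through Lyapunov functions for fluid models. Bramson~\cite{Bra} proved
the stability of weighted max-min sharing for renewal arrivals, under
regularity conditions, and sizes with a moment of order greater
than~$2$; his Lyapunov function is considerably more elaborate.

These proofs show that a congested network drifts back towards the
origin. Here we follow individual transfers instead. As long as all
transfers meet certain deadlines, few of them are in progress; and as
long as few are in progress, each is served fast enough to meet its
deadline. The deadlines can be chosen so that the first assertion is
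the law of large numbers for a Poisson process, and the second is the
integral of $1/t$.

Some ingredients are borrowed. Starting a system empty in the remote
past is the device of Loynes~\cite{Loy}. Our count of pending deadlines
is the usual description of an infinite-server queue, and
self-consistent bounds of infinite-server type were used by Frolkova et
al.~\cite{FRZ} for a fluid model with impatient flows. The transience
argument is the standard workload comparison; see, e.g., Kelly and
Williams~\cite{KW}. We have not found the choice of deadlines, or the
resulting proof of ergodicity, in earlier work.

Section~\ref{sec.best} describes the model and the one property of fair
sharing that we need. Section~\ref{sec.ergo} proves the theorem
of~\cite{FLLMR} in full. Section~\ref{sec.gen}, which is not needed for
that theorem, adapts the argument to heavy-tailed sizes.

\section{Best-effort networks}\label{sec.best}

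Let $\L$ be a finite set of links, with capacities $C_\ell>0$, and let
$\R$ be a finite set of routes, each a non-empty subset of~$\L$.
Transfers arrive on route $r$ as a Poisson process of rate
$\lambda_r>0$, and their sizes are exponential with mean $\sigma_r>0$.
All arrival processes and sizes are independent. The state is
$X=(x_r,\,r\in\R)$, where $x_r$ counts the transfers in progress on~$r$.
The occupancy and the load of link $\ell$ are
\[
 X_\ell=\sum_{r\ni\ell}x_r,\qquad
 \rho_\ell=\frac1{C_\ell}\sum_{r\ni\ell}\lambda_r\sigma_r .
\]

A policy serves each transfer on route $r$ at a rate
$\zeta_r=\zeta_r(X)$, subject to
\begin{equation}\label{eq.capa}
 \sum_{r\ni\ell}x_r\zeta_r\le C_\ell,\qquad \ell\in\L .
\end{equation}
A transfer is in progress from its arrival up to, but not including,
the instant at which the service it has received equals its size. Since
the exponential law is memoryless, $X$ is a Markov process in which
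$x_r$ increases by one at rate $\lambda_r$ and decreases by one at rate
$x_r\zeta_r/\sigma_r$.

The \emph{min} policy of~\cite{FLLMR} is
$\zeta\Rmin_r=\min_{\ell\in r}C_\ell/X_\ell$. The \emph{max-min} policy
$\zeta\Rfair$ is characterized~\cite{BG} by~(\ref{eq.capa}) and the
requirement that each route $r$ with $x_r>0$ have a bottleneck, that
is, a link $\ell\in r$ where (\ref{eq.capa}) is an equality and where no
transfer has a rate above $\zeta\Rfair_r$. The following observation
comes from the proof of \cite[Theorem~1]{FLLMR}.

\begin{lemma}\label{lem.share}
Both policies satisfy~(\ref{eq.capa}) and
\begin{equation}\label{eq.share}
 \zeta_r\ge\min_{\ell\in r}\frac{C_\ell}{X_\ell}
 \qquad\text{whenever } x_r>0 .
\end{equation}
\end{lemma}

\begin{proof}
The min policy gives at most $C_\ell/X_\ell$ to each of the $X_\ell$
transfers on $\ell$, whence~(\ref{eq.capa}). For the max-min policy, a
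bottleneck $\ell$ of $r$ satisfies
$C_\ell=\sum_{r'\ni\ell}x_{r'}\zeta\Rfair_{r'}\le X_\ell\zeta\Rfair_r$,
whence~(\ref{eq.share}).
\end{proof}

Under (\ref{eq.capa}) and (\ref{eq.share}), the process $X$ has bounded
jump rates and is irreducible. As usual, ergodic means positive
recurrent.

\section{Ergodicity conditions}\label{sec.ergo}

We now prove Theorem~2 of~\cite{FLLMR}.

\begin{theo}\label{theo.main}
Let the policy be $\zeta\Rmin$, $\zeta\Rfair$, or any other that
satisfies (\ref{eq.capa}) and~(\ref{eq.share}). Then the Markov process
$X$ of Section~\ref{sec.best} is
\begin{enumerate}
\item[(i)] ergodic if $\rho_\ell<1$ for every link $\ell$;
\item[(ii)] transient if $\rho_\ell>1$ for some link $\ell$.
\end{enumerate}
\end{theo}

The simplest earlier proof known to us is that of~\cite{FLLMR}. It
passes to the jump chain, bounds the drift of an exponential Lyapunov
function separately on two groups of routes, and adjusts five constants
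so that Foster's criterion applies; a coupling then gives the max-min
case. The proof below has none of these steps. Besides the strong law
of large numbers, it uses two textbook facts.
\begin{enumerate}
\item[(P)] The points of a Poisson process, together with i.i.d.\
marks, form a Poisson process. So does their image under a measurable
map, if its mean measure is $\sigma$-finite and has no atoms
\cite[\S\S2.3, 5.2]{Kin}.
\item[(M)] If an irreducible Markov process on a countable set, with
bounded jump rates, is not ergodic, then $\PP(X(s)\in F)\to0$ as
$s\to\infty$ for every finite set $F$ \cite[\S3.6]{Nor}.
\end{enumerate}

\begin{proof}
\emph{Sufficient condition.}
Since all loads are below~$1$, we can fix $\eps>0$ so small that
$\eps\sigma_r<1$ for all $r$ and
\begin{equation}\label{eq.eps}
 \sum_{r\ni\ell}\frac{\lambda_r\sigma_r}{1-\eps\sigma_r}<C_\ell,
 \qquad\ell\in\L .
\end{equation}
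Let the arrival processes run over the whole real line. To a transfer
$i$ with arrival time $t_i<0$ and size $S_i$, assign the
\emph{deadline}
\[
 d_i=t_i\,e^{-\eps S_i}\in(t_i,0).
\]
This is the time at which it would end if served at rate $1/(\eps|t|)$:
\begin{equation}\label{eq.int}
 \int_{t_i}^{d_i}\frac{dt}{\eps|t|}=S_i .
\end{equation}

\smallskip\noindent\emph{Step 1: few deadlines are pending.}
Let $t<0$. We have $d_i>t$ exactly when $|t_i|<|t|e^{\eps S_i}$. With
$S$ a generic size on route $r$, the mean number of deadlines of that
route in $(t,0)$ is therefore
\[
 \lambda_r|t|\,\EE e^{\eps S}=\frac{\lambda_r|t|}{1-\eps\sigma_r}.
\]
By~(P), these deadlines form a Poisson process of rate
$\lambda_r/(1-\eps\sigma_r)$ on $(-\infty,0)$.

Let $N_\ell(t)$ count the transfers through $\ell$ with
$t_i\le t<d_i$. This is the number of deadlines in $(t,0)$ minus the
number of arrivals in $(t,0)$, on the routes through~$\ell$. Apply the
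law of large numbers to each count. Almost surely, as $t\to-\infty$,
\[
 \frac{N_\ell(t)}{|t|}\longrightarrow
 \sum_{r\ni\ell}\Bigl(\frac{\lambda_r}{1-\eps\sigma_r}-\lambda_r\Bigr)
 <\eps C_\ell ,
\]
by~(\ref{eq.eps}). Hence, for a large enough constant $c>0$, the event
\[
 G=\bigl\{N_\ell(t)\le\eps|t|C_\ell
   \text{ for all }\ell\in\L,\ t\le-c\bigr\}
\]
has probability at least $1/2$.

\smallskip\noindent\emph{Step 2: the deadlines are met.}
Take any $s\ge0$ and start the network empty at time $-c-s$, discarding
earlier arrivals. We claim that, on $G$, every transfer with
$d_i\le-c$ ends by its deadline.

Otherwise, as finitely many transfers arrive in $[-c-s,-c]$, there is an
earliest missed deadline $d_i\le-c$. At a time $t\in[t_i,d_i)$ no
deadline has yet been missed, so every transfer $j$ in progress has
$t_j\le t<d_j$. Thus
\begin{equation}\label{eq.bound}
 X_\ell(t)\le N_\ell(t)\le\eps|t|C_\ell,\qquad\ell\in\L .
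\end{equation}
By~(\ref{eq.share}), transfer $i$ is served at rate at least
$1/(\eps|t|)$ throughout $[t_i,d_i)$. By~(\ref{eq.int}), it ends by
time $d_i$, a contradiction.

It follows that, on $G$, (\ref{eq.bound}) holds at $t=-c$. In other
words, a network started empty lies, $s$ time units later, in the
finite set
\[
 F=\{X:\ X_\ell\le\eps c\,C_\ell\text{ for all }\ell\in\L\}
\]
with probability at least $1/2$. Since $F$ does not depend on $s$, the
process is ergodic by~(M).

\medskip\noindent\emph{Necessary condition.}
Let $\rho_\ell>1$. By the law of large numbers, the transfers that
arrive on the routes through $\ell$ during $[0,t]$ have total size
$(\rho_\ell+o(1))C_\ell t$ almost surely. By~(\ref{eq.capa}), at most
$C_\ell t$ of this has been served at time~$t$. So the network is almost
surely non-empty at all large times, and the process is transient.
\end{proof}

\section{General document sizes}\label{sec.gen}

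Step~2 is deterministic, and remains valid with another function in
place of $\eps|t|$. A function that grows more slowly accommodates heavy
tails. As $X$ is then no longer Markov, we express stability through
the \emph{busy period}, the time from an arrival into the empty network
until the network is next empty.

\begin{theo}\label{theo.gen}
In the model of Section~\ref{sec.best}, let the sizes on route $r$ have
an arbitrary law on $(0,\infty)$ with mean $\sigma_r$ and a finite
moment of order $p$, for some $p>1$. If the policy satisfies
(\ref{eq.capa}) and~(\ref{eq.share}), and $\rho_\ell<1$ for all $\ell$,
then the busy period has finite mean.
\end{theo}

The moment assumption is weaker than that of~\cite{Bra}. That paper,
however, allows weights and renewal arrivals and proves positive Harris
recurrence, none of which we consider here.

\begin{proof}
Replace $\eps|t|$ by $b(t)=p|t|^{1-1/p}$, and for $t_i<0$ set
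\[
 d_i=-\bigl(\max\{|t_i|^{1/p}-S_i,\,0\}\bigr)^p .
\]
Then $\int_{t_i}^{d_i}dt/b(t)=S_i$ whenever $d_i<0$. Define $N_\ell(t)$
as before.

Fix $\ell$. For an integer $n\ge1$, let $M_n$ count the transfers
through $\ell$ with $t_i\le-n$ and $d_i>-n-1$, that is, with
\[
 n\le|t_i|<\bigl((n+1)^{1/p}+S_i\bigr)^p .
\]
Then $N_\ell(t)\le M_n$ for $t\in[-n-1,-n]$, and $M_n$ is a Poisson
variable by~(P). By the mean value theorem,
\[
 \EE M_n\le\sum_{r\ni\ell}\lambda_r\,
 \EE\Bigl[1+pS\bigl((n+1)^{1/p}+S\bigr)^{p-1}\Bigr],
\]
where $S$ is a generic size on route~$r$. Divided by $b(n)$, the
quantity in brackets tends to $S$ and is at most $1+S(2+S)^{p-1}$, which
is integrable. So if $\rho_\ell<\theta<1$, dominated convergence gives
$\EE M_n\le\theta C_\ell b(n)$ for large~$n$. For such $n$, Markov's
inequality applied to $\theta^{-M_n}$ yields
\[
 \PP\bigl(M_n>C_\ell b(n)\bigr)
 \le\bigl(\theta e^{1-\theta}\bigr)^{C_\ell b(n)} .
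\]
These bounds are summable, since $\theta e^{1-\theta}<1$ and $p>1$.
Hence, for a large enough $c$, the event
\[
 G=\bigl\{N_\ell(t)\le b(t)C_\ell
   \text{ for all }\ell\in\L,\ t\le-c\bigr\}
\]
has probability at least $1/2$.

Let $W$ be the total size of the transfers with $t_i\le-c<d_i$. It is
finite on $G$, so there is a constant $w$ for which
$G'=G\cap\{W\le w\}$ has probability at least $1/4$. Start the network
empty at any time $-c-s$, $s\ge0$. By Step~2, on $G'$ the work remaining
at time $-c$ is at most~$w$.

By~(\ref{eq.share}), a non-empty network works at a total rate of at
least $\min_\ell C_\ell$. Put $h=w/\min_\ell C_\ell$ and
$\Lambda=\sum_r\lambda_r$. The network is then empty at time $-c+h$ if
$G'$ occurs and nothing arrives in $(-c,-c+h]$. These two events are
independent, because $G'$ involves only arrivals up to time $-c$. Thus
a network started empty at time $0$ satisfies
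\begin{equation}\label{eq.empty}
 \PP\bigl(X(u)=0\bigr)\ge\tfrac14e^{-\Lambda h},\qquad u\ge h .
\end{equation}

Finally, the idle periods are i.i.d.\ with mean $1/\Lambda$, and the
busy periods are i.i.d.\ with values in $(0,\infty]$. If the latter had
infinite mean, the fraction of $[0,t]$ spent empty would tend to $0$
almost surely, by the law of large numbers. Its expectation would then
also tend to $0$, contradicting~(\ref{eq.empty}).
\end{proof}

\section{Conclusions}

The ergodicity of best-effort networks follows from one property of the
min and max-min policies: a transfer gets at least an equal share of
its most crowded link. The deadlines $t_ie^{-\eps S_i}$ turn this
property into a comparison between the rates of two Poisson processes.

Other deadlines extend the argument to sizes with a moment of order
$p>1$. We do not know whether it can be made to work with a finite mean
alone. It also does not apply as it stands to policies, such as
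proportional fairness, for which (\ref{eq.share}) can fail.

\begin{thebibliography}{99}\small

\bibitem{BG} D.~Bertsekas and R.~Gallager, \emph{Data Networks}, 2nd
ed., Prentice Hall, 1992.

\bibitem{BM} T.~Bonald and L.~Massouli\'e, ``Impact of fairness on
Internet performance,'' in \emph{Proc.\ ACM Sigmetrics}, 2001,
pp.~82--91.

\bibitem{Bra} M.~Bramson, ``Network stability under max--min fair
bandwidth sharing,'' \emph{Ann.\ Appl.\ Probab.}, vol.~20,
pp.~1126--1176, 2010.

\bibitem{VLK} G.~de Veciana, T.-J.~Lee and T.~Konstantopoulos,
``Stability and performance analysis of networks supporting elastic
services,'' \emph{IEEE/ACM Trans.\ Networking}, vol.~9, pp.~2--14, 2001.

\bibitem{FLLMR} G.~Fayolle, A.~de La Fortelle, J.-M.~Lasgouttes,
L.~Massouli\'e and J.~Roberts, ``Best-effort networks: modeling and
performance analysis via large networks asymptotics,'' in \emph{Proc.\
IEEE Infocom}, 2001; arXiv:1207.3650.

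\bibitem{FRZ} M.~Frolkova, J.~Reed and B.~Zwart, ``Fluid limits for
bandwidth-sharing networks with rate constraints,'' arXiv:1301.4360,
2013.

\bibitem{KW} F.~P.~Kelly and R.~J.~Williams, ``Fluid model for a network
operating under a fair bandwidth-sharing policy,'' \emph{Ann.\ Appl.\
Probab.}, vol.~14, pp.~1055--1083, 2004.

\bibitem{Kin} J.~F.~C.~Kingman, \emph{Poisson Processes}, Oxford
University Press, 1993.

\bibitem{Loy} R.~M.~Loynes, ``The stability of a queue with
non-independent inter-arrival and service times,'' \emph{Proc.\
Cambridge Philos.\ Soc.}, vol.~58, pp.~497--520, 1962.

\bibitem{MR} L.~Massouli\'e and J.~Roberts, ``Bandwidth sharing and
admission control for elastic traffic,'' \emph{Telecommunication
Systems}, vol.~15, pp.~185--201, 2000.

\bibitem{Nor} J.~R.~Norris, \emph{Markov Chains}, Cambridge University
Press, 1997.

\bibitem{Ye} H.-Q.~Ye, ``Stability of data networks under an
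optimization-based bandwidth allocation,'' \emph{IEEE Trans.\ Automat.\
Control}, vol.~48, pp.~1238--1242, 2003.

\end{thebibliography}

\end{document}
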